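\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bmu}{\bm{\mu}}

\begin{document}

\title{A Short Convergence Proof for Progressive Power Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu's Progressive Power Homotopy (Prog-PowerHP) runs stochastic gradient ascent on a Gaussian average of $e^{Nf}$ while the power $N$ grows and the Gaussian narrows. We give a simpler proof that it reaches any prescribed neighborhood of the global maximizer, with the iteration complexity stated by Xu. One pointwise inequality shows that the gradient points toward the maximizer, and convergence then follows by expanding a squared distance. The complexity bound comes from a potential that is monotone along the homotopy. The proof uses no Laplace asymptotics and no passage to limiting stationary points. It needs fewer hypotheses, gives an explicit threshold for $N$, and applies to the last iterate.
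\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{objective}
\max_{\w\in\mathbb{R}^d} G(\w):=\E_{\x\sim\mathcal{D}}[f_{\w}(\x)],
\end{equation}
in which $G$ may have many local maxima but has only one global maximizer $\w^*$. Gaussian homotopy methods such as \cite{SLGH} smooth the objective and reduce the smoothing as they proceed. Prog-PowerHP, introduced by Xu \cite{Xu}, first replaces $f$ by $e^{Nf}$, and also raises $N$ during the run.

The guarantee in \cite{Xu} consists of two theorems and a corollary. Theorem~1 bounds a weighted sum of squared gradients along the run. Theorem~2 says that, for large $N$, the partial derivatives of the smoothed objective point toward $\w^*$ on a bounded region, except near the coordinates of $\w^*$. Corollary~3 concludes that a selected iterate approaches a small cube around $\w^*$, with iteration complexity close to $O(d^2\varepsilon^{-2})$. We prove all three from first principles.

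\medskip
\noindent\textbf{Contribution.} The argument is simplified in three places.
\begin{enumerate}
\item Theorem~2 is the expectation of a single inequality, (\ref{pointwise}). This removes Lemma~4 of \cite{Xu} with its two Laplace limits, its auxiliary radius and its use of continuity of the essential supremum. Part~(3) of Assumption~4 of \cite{Xu} is no longer needed.
\item Convergence is deduced from Theorem~2 alone. In \cite{Xu} it also goes through Theorem~1, uniform convergence of the gradients, and the stationary points of the limiting objective. The direct route does not need $\nabla f$ to be Lipschitz.
\item In Theorem~1, one monotonicity observation handles both schedules. It replaces the three-term decomposition, the case analysis on the sign of $f$, and the second derivation needed in \cite{Xu} for a bound independent of the final power.
\end{enumerate}
Three details of the printed statements need repair: the constants when $f$ has a negative upper bound, the case where that bound is zero, and the hypothesis of bounded iterates. Remarks~\ref{rem-constants}, \ref{rem-zero} and \ref{rem-bounded} say exactly what changes, and Section~\ref{sec-repairs} proves that each repair is necessary.

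\medskip
\noindent\textbf{Related Work.} The sign statement of Theorem~2 goes back to Xu's work on deterministic objectives \cite{PowerOpt}. It is combined with a shrinking radius in \cite{PowerHP}, whose July 2026 version already has the factor $\sqrt d$ of our Theorem~\ref{thm-stationary}. Jang et al.\ \cite{ProMoT} extend it to other kernels and transforms, for deterministic objectives on compact domains. Like \cite{Xu}, these papers combine a stationarity bound with localization of the stationary points.

The ideas behind our shortcuts are known in other settings. Weighing a neighborhood of $\w^*$ against its complement is the principle of Xu's proof. Doing so at finite $N$ through the mass of a superlevel set is the idea of the quantitative Laplace principle of Fornasier, Klock and Riedl \cite{FKR}; a directional variant appears in \cite{FHKM}. The squared-distance recursion is classical \cite{RM,Chung}, and Kleinberg, Li and Yuan \cite{KLY} use it for a smoothed loss whose gradient is assumed to point toward the optimum. The telescoping in Theorem~\ref{thm-stationary} is the standard one \cite{GL,SLGH,Xu}. No result of these papers is used in our proofs.

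\section{Prog-PowerHP: The Method and the Proof Idea}
\subsection{Motivations}
Let $\z\sim\mathcal{N}(\bm 0,I_d)$ and $\x\sim\mathcal{D}$ be independent. For $N,\sigma>0$, the surrogate of \cite{Xu} is
\begin{equation}\label{surrogate}
F_{N,\sigma}(\bmu):=\E[h_N(\bmu+\sigma\z,\x)],\qquad h_N(\w,\x):=e^{Nf_{\w}(\x)}.
\end{equation}
Its gradient is a weighted average of the displacements $\sigma\z$, with weights proportional to $e^{Nf}$. Let $a$ be the best fitness attainable away from $\w^*$, and divide the weights by $e^{Na}$. A sample far from $\w^*$ now has weight at most $1$, while a fixed set of samples near $\w^*$ has exponentially large weight. This normalization is what makes asymptotics unnecessary.

\subsection{Gradients of (\ref{surrogate})}
With $\w=\bmu+\sigma\z$,
\begin{equation}\label{gradient}
\nabla F_{N,\sigma}(\bmu)=\sigma^{-2}\,\E[(\w-\bmu)\,h_N(\w,\x)]=\E[\nabla_{\w}h_N(\w,\x)].
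\end{equation}
The first form comes from differentiating the Gaussian density, and the second from differentiating the integrand in (\ref{surrogate}). Dominated convergence justifies both, because $h_N$ and $\nabla_{\w}h_N$ are bounded under Assumption~\ref{as-lip} below.

\subsection{The Algorithm}
Fix $\bmu_0\in\mathbb{R}^d$, numbers $N_0,\Delta,b,\rho>0$ and $\beta\in(0,1)$, step sizes $\alpha_t>0$, and weights $\phi_t>0$ with $\sum_{t\ge1}\phi_t=1$. The iteration is
\begin{equation}\label{update}
N_t=N_{t-1}+\phi_t\Delta,\qquad \sigma_t=b+\rho\beta^t,\qquad \bmu_t=\bmu_{t-1}+\alpha_t\bg_t,
\end{equation}
where
\[
\bg_t=\frac1{KJ}\sum_{k=1}^K\sum_{j=1}^J\nabla_{\w}h_{N_t}(\w_k,\x_j)
\]
uses fresh independent samples $\w_k\sim\mathcal{N}(\bmu_{t-1},\sigma_t^2I_d)$ and $\x_j\sim\mathcal{D}$. Our $\rho$ is called $\sigma_0$ in \cite{Xu}; here $\sigma_0=b+\rho$. Write $F_t:=F_{N_t,\sigma_t}$ and $\bar N:=N_0+\Delta$. By (\ref{gradient}),
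\begin{equation}\label{unbiased}
\E[\bg_t\mid\bmu_0,\dots,\bmu_{t-1}]=\nabla F_t(\bmu_{t-1}).
\end{equation}

\section{Convergence Analysis}
Section~\ref{sec-stationary} gives the iteration complexity, and Section~\ref{sec-global} gives convergence toward $\w^*$. The two arguments are independent. Assumptions and theorems are numbered as in \cite{Xu}. Proofs not given here are in Section~\ref{sec-proofs}.

\subsection{Stationarity in Expectation}\label{sec-stationary}

\begin{assumption}\label{as-steps}
$\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{assumption}\label{as-lip}
The function $f$ is measurable and $f\le M_f$. For every $\x$, the map $\w\mapsto f_{\w}(\x)$ is differentiable and $L_{0f}$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as-smooth}
For every $\x$ in the sample space, the map $\w\mapsto\nabla_{\w}f_{\w}(\x)$ is $L_{1f}$-Lipschitz.
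\end{assumption}

Taking maxima over $N\in[N_0,\bar N]$, define
\begin{equation}\label{constants}
B:=\max e^{NM_f},\qquad A:=\max Ne^{NM_f}L_{0f},\qquad L:=\max Ne^{NM_f}(NL_{0f}^2+L_{1f}).
\end{equation}
Since $\nabla_{\w}h_N=Nh_N\nabla_{\w}f$, Assumption~\ref{as-lip} gives $h_N\le B$ and $\|\nabla_{\w}h_N\|\le A$ for these $N$. Hence $F_t\le B$ and $\|\bg_t\|\le A$. Under Assumption~\ref{as-smooth}, the product rule for bounded Lipschitz functions shows that $\nabla_{\w}h_N$ is $L$-Lipschitz. By (\ref{gradient}), so is $\nabla F_t$.

\begin{theorem}\label{thm-stationary}
Under Assumptions~\ref{as-lip} and \ref{as-smooth}, for all integers $0\le s<T$,
\[
\sum_{t=s+1}^T\alpha_t\,\E\|\nabla F_t(\bmu_{t-1})\|^2
\le B-\E F_s(\bmu_s)+\frac{LA^2}{2}\sum_{t=s+1}^T\alpha_t^2+A\sqrt d\,(\sigma_s-\sigma_T)+\frac1e\log\frac{N_T}{N_s}.
\]
\end{theorem}

\begin{remark}\label{rem-constants}
Theorem~1 of \cite{Xu} bounds the sum with $s=0$ by
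\begin{equation}\label{printed}
e^{\bar NM_f}-F_0(\bmu_0)+H_1\sum_{t=1}^T\alpha_t^2+H_2d\sum_{t=0}^{T-1}\beta^t+H_3\sum_{t=1}^T\phi_t,
\end{equation}
where
\begin{gather*}
H_1=\bar N^3e^{3\bar NM_f}(\bar NL_{0f}^2+L_{1f})L_{0f}^2,\qquad
H_2=\sqrt2\,\bar Ne^{\bar NM_f}L_{0f}\rho(1-\beta),\\
H_3=\Delta\max\{(eN_0)^{-1},M_fe^{\bar NM_f}\}.
\end{gather*}
(The first sum is misprinted there as running from $0$ to $T-1$.) If $M_f\ge0$, the maxima in (\ref{constants}) are attained at $\bar N$, so $B=e^{\bar NM_f}$, $H_1=LA^2$ and $H_2=\sqrt2A\rho(1-\beta)$. Also
\[
\sigma_0-\sigma_T=\rho(1-\beta)\sum_{t=0}^{T-1}\beta^t,\qquad \log\frac{N_T}{N_0}\le\frac{\Delta}{N_0}\sum_{t=1}^T\phi_t.
\]
Thus Theorem~\ref{thm-stationary} implies (\ref{printed}) term by term. If $M_f<0$, then $e^{NM_f}$ decreases in $N$ and the bound (\ref{printed}) can fail (Section~\ref{sec-negative}). Theorem~\ref{thm-stationary} holds for either sign.
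\end{remark}

\begin{corollary}\label{cor-rate}
Suppose Assumptions~\ref{as-lip} and \ref{as-smooth} hold. Let $\gamma\in(0,1/2)$, and let $\alpha_t=t^{-(1/2+\gamma)}$ or $\alpha_t=(t+1)^{-(1/2+\gamma)}$. For $T\ge2$,
\[
\nu_T:=\min_{\lfloor T/2\rfloor\le t\le T}\E\|\nabla F_t(\bmu_{t-1})\|^2
\le\frac{4}{T^{1/2-\gamma}}\Big(B+\frac{LA^2}{2\gamma}+A\rho\sqrt d\,\beta^{\lfloor T/2\rfloor}+\frac1e\log\frac1{\phi_1}\Big).
\]
In particular, for $\varepsilon\in(0,1)$ we have $\nu_T\le\varepsilon$ after $O_\Delta((d/\varepsilon)^{2/(1-2\gamma)})$ iterations. If $M_f<0$, the implied constant does not depend on $\Delta$.
\end{corollary}

\begin{remark}\label{rem-zero}
As in \cite{Xu}, the $O$-notation treats $M_f$, $L_{0f}$, $L_{1f}$ and the schedules as fixed. With that convention, the bound shows that $O_\Delta(\varepsilon^{-2/(1-2\gamma)}+\log d)$ iterations already suffice. Corollary~2 of \cite{Xu} claims independence of $\Delta$ for $M_f\le0$, but its proof needs $M_f<0$. At $M_f=0$ that claim is false (Section~\ref{sec-zero}).
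\end{remark}

\subsection{Reaching a Neighborhood of the Global Maximizer}\label{sec-global}
Let $\Psi(\w)$ be the essential supremum of $f_{\w}(\x)$ under $\x\sim\mathcal{D}$. We keep only Parts~(1) and (2) of the corresponding assumption in \cite{Xu}.

\begin{assumption}\label{as-gap}
For every $\delta>0$, $\ \sup_{\|\w-\w^*\|\ge\delta}\Psi(\w)<\Psi(\w^*)$.
\end{assumption}

Given $\delta,M>0$, put $R:=M+\|\w^*\|+\delta$ and
\[
a:=\sup_{\|\w-\w^*\|\ge\delta/2}\Psi(\w),\qquad \eta:=\frac{\Psi(\w^*)-a}{2}>0,\qquad p_\sigma:=(2\pi\sigma^2)^{-d/2}e^{-R^2/(2\sigma^2)}.
\]
Let $m$ be the measure of $\mathcal{E}:=\{(\w,\x):f_{\w}(\x)>a+\eta\}$ under the product of Lebesgue measure and $\mathcal{D}$.

\begin{theorem}\label{thm-sign}
Under Assumptions~\ref{as-lip} and \ref{as-gap}, we have $0<m<\infty$. If $N,\sigma>0$, $\|\bmu\|\le M$, and $\bu$ is a unit vector with $\bu\cdot(\w^*-\bmu)\ge\delta$, then
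\begin{equation}\label{drift}
\bu\cdot\nabla F_{N,\sigma}(\bmu)\ \ge\ \kappa(N,\sigma):=\frac{e^{Na}}{\sigma^2}\Big(\frac\delta2\,m\,p_\sigma e^{N\eta}-\sigma\Big).
\end{equation}
The right side is positive whenever
\[
N>N_{\delta,\sigma,M}:=\max\Big\{1,\ \frac1\eta\log\frac{2\sigma}{\delta mp_\sigma}\Big\}.
\]
For such $N$, all $\|\bmu\|\le M$ and all $i$, the derivative $\partial F_{N,\sigma}(\bmu)/\partial\mu_i$ is therefore negative if $\mu_i>w_i^*+\delta$ and positive if $\mu_i<w_i^*-\delta$.
\end{theorem}

The last sentence is Theorem~2 of \cite{Xu}. We now apply (\ref{drift}) to the iterates. Let
\[
D_t:=\max\{\|\bmu_t-\w^*\|-\delta,\,0\},\qquad \Omega_t:=\{\|\bmu_s\|\le M\text{ for }1\le s\le t\}.
\]

\begin{corollary}\label{cor-main}
Suppose Assumptions~\ref{as-steps}, \ref{as-lip} and \ref{as-gap} hold, and $N_0+\Delta>N_{\delta,b,M}$. Then
\[
v_t:=\E[D_t^2\,\mathbf{1}_{\Omega_t}]\longrightarrow0.
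\]
For the step sizes of Corollary~\ref{cor-rate}, $v_t=O(\alpha_t)$, with a constant that depends on the problem, including $d$ and $\Delta$.
\end{corollary}

\begin{proof}
Put $\lambda:=\kappa(\bar N,b)/R>0$. Since $\kappa$ is continuous, there is $t_0\ge1$ with $2\kappa(N_t,\sigma_t)\ge\lambda R$ for all $t>t_0$. Fix such a $t$, and let $\bq$ be the point of the closed $\delta$-ball around $\w^*$ nearest to $\bmu_{t-1}$. Then
\begin{equation}\label{square}
D_t^2\le\|\bmu_t-\bq\|^2\le D_{t-1}^2-2\alpha_t(\bq-\bmu_{t-1})\cdot\bg_t+A^2\alpha_t^2.
\end{equation}
The vector $\bq-\bmu_{t-1}$ has length $D_{t-1}$. If it is nonzero, it points at $\w^*$, which is more than $\delta$ away. On $\Omega_{t-1}$ we have $D_{t-1}\le R$, so (\ref{drift}) gives
\[
2(\bq-\bmu_{t-1})\cdot\nabla F_t(\bmu_{t-1})\ge\lambda RD_{t-1}\ge\lambda D_{t-1}^2.
\]
Multiply (\ref{square}) by $\mathbf{1}_{\Omega_{t-1}}\ge\mathbf{1}_{\Omega_t}$ and take expectations. By (\ref{unbiased}),
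\begin{equation}\label{recursion}
v_t\le(1-\lambda\alpha_t)v_{t-1}+A^2\alpha_t^2.
\end{equation}
Let $\theta>0$. For large $t$ we have $\lambda\alpha_t\le1$ and $A^2\alpha_t\le\lambda\theta$, so $v_t-\theta\le(1-\lambda\alpha_t)(v_{t-1}-\theta)$. Since $\sum_t\alpha_t=\infty$, this gives $\limsup v_t\le\theta$. Hence $v_t\to0$.

The step sizes of Corollary~\ref{cor-rate} satisfy $\alpha_{t-1}-\alpha_t=o(\alpha_t^2)$, so $0\le(1-\lambda\alpha_t)\alpha_{t-1}\le\alpha_t-\lambda\alpha_t^2/2$ for large $t$. Induction in (\ref{recursion}) then gives $v_t\le Q\alpha_t$ for a sufficiently large $Q\ge2A^2/\lambda$.
\end{proof}

\begin{remark}\label{rem-recover}
This yields Corollary~3 of \cite{Xu}. Assumption~5 of that paper postulates a bound $\|\bmu_t\|<M_{\bmu_0}$ for all $t$, which makes $\Pp(\Omega_t)=1$ with $M=M_{\bmu_0}$. The distance from $\bmu_t$ to the cube $\{\w:\|\w-\w^*\|_\infty<\delta\}$ is at most $D_t$, so it tends to zero in mean square. In particular it does so along the deterministic indices attaining $\nu_T$, which are the ones selected in \cite{Xu}. The iteration complexity, and its independence of $\Delta$ for $M_f<0$, are given by Corollary~\ref{cor-rate}. The case $M_f=0$ is covered by the next remark.
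\end{remark}

\begin{remark}\label{rem-bounded}
We work on $\Omega_t$ because, under Assumptions~\ref{as-steps}--\ref{as-gap}, no deterministic bound on all iterates holds with probability one (Section~\ref{sec-bounded}). Read literally, Corollary~3 of \cite{Xu}, including its clause for $M_f=0$, is therefore vacuously true. Corollary~\ref{cor-main} assumes no such bound and describes the runs that do stay bounded. Section~\ref{sec-bounded} also estimates the probability of the other runs.
\end{remark}

\section{Conclusion}
Prog-PowerHP approaches the global maximizer because, for large $N$, its mean step points toward $\w^*$ with a uniform margin on bounded regions outside the $\delta$-ball. One pointwise inequality provides that margin, and one expanded square turns it into convergence. Smoothness of $f$ and stationarity enter only in the bound on the gradient norm.

\section{Appendix}
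\subsection{Proofs of the Theoretical Results}\label{sec-proofs}

\subsubsection{Proof of Theorem~\ref{thm-stationary}}
\begin{proof}
For fixed $\bmu,\z,\x$, consider
\[
h_N(\bmu+\sigma\z,\x)+e^{-1}\log N-A\sigma\|\z\|,\qquad N\in[N_0,\bar N],\quad\sigma>0.
\]
This is nondecreasing in $N$, since its $N$-derivative is $(ye^y+e^{-1})/N\ge0$, where $y=Nf_{\bmu+\sigma\z}(\x)$. It is nonincreasing in $\sigma$, since $h_N$ is $A$-Lipschitz in $\w$. Its mean at $(N_t,\sigma_t)$,
\[
U_t(\bmu):=F_t(\bmu)+e^{-1}\log N_t-A\sigma_t\,\E\|\z\|,
\]
therefore satisfies $U_t\ge U_{t-1}$ everywhere. Since $\nabla U_t=\nabla F_t$ is $L$-Lipschitz and $\|\bg_t\|\le A$, Taylor's inequality for $U_t$ gives
\[
U_t(\bmu_t)\ge U_{t-1}(\bmu_{t-1})+\alpha_t\nabla F_t(\bmu_{t-1})\cdot\bg_t-\tfrac12LA^2\alpha_t^2.
\]
Take expectations using (\ref{unbiased}), and sum over $s<t\le T$:
\[
\sum_{t=s+1}^T\alpha_t\,\E\|\nabla F_t(\bmu_{t-1})\|^2\le\E U_T(\bmu_T)-\E U_s(\bmu_s)+\frac{LA^2}2\sum_{t=s+1}^T\alpha_t^2.
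\]
The theorem follows from $F_T\le B$ and $\E\|\z\|\le\sqrt d$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor-rate}}
\begin{proof}
Apply Theorem~\ref{thm-stationary} with $s=\lfloor T/2\rfloor\ge1$. The left side is at least $\nu_T\,\alpha_TT/2\ge\nu_T\,T^{1/2-\gamma}/4$. On the right side, use
\[
F_s\ge0,\qquad \sum_t\alpha_t^2\le1+\frac1{2\gamma}\le\frac1\gamma,\qquad \sigma_s-\sigma_T\le\rho\beta^s,\qquad \frac{N_T}{N_s}\le\frac{N_0+\Delta}{N_0+\phi_1\Delta}\le\frac1{\phi_1}.
\]
If $M_f<0$, the three expressions maximized in (\ref{constants}) are bounded over all $N>0$. Hence $A$, $B$ and $L$ are bounded independently of $\Delta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-sign}}
\begin{proof}
Since $a+\eta<\Psi(\w^*)$, the set of $\x$ with $f_{\w^*}(\x)>a+\eta$ has positive probability. For each such $\x$, the section $\{\w:(\w,\x)\in\mathcal{E}\}$ is open and nonempty. Thus $m>0$ by Fubini's theorem. By the definition of $a$ and Fubini's theorem, for almost every $(\w,\x)$,
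\begin{equation}\label{near}
f_{\w}(\x)>a\quad\Longrightarrow\quad\|\w-\w^*\|<\delta/2.
\end{equation}
In particular $m<\infty$.

Now let $\w=\bmu+\sigma\z$ and $Y:=\bu\cdot(\w-\bmu)$. Almost surely,
\begin{equation}\label{pointwise}
Y\,e^{N(f_{\w}(\x)-a)}\ \ge\ \frac\delta2\,e^{N\eta}\,\mathbf{1}_{\mathcal{E}}-|Y|.
\end{equation}
Indeed, if $f_{\w}(\x)\le a$, the exponential on the left is at most $1$ and $\mathbf{1}_{\mathcal{E}}=0$. Otherwise (\ref{near}) gives $Y\ge\delta-\|\w-\w^*\|>\delta/2$, and that exponential is at least $e^{N\eta}\mathbf{1}_{\mathcal{E}}$.

Take expectations in (\ref{pointwise}). By (\ref{gradient}), the left side becomes $\sigma^2e^{-Na}\,\bu\cdot\nabla F_{N,\sigma}(\bmu)$. On the right, $\E|Y|\le\sigma$ because $Y\sim\mathcal{N}(0,\sigma^2)$. Also $\Pp(\mathcal{E})\ge mp_\sigma$, because the density of $\w$ is at least $p_\sigma$ on the ball in (\ref{near}). This proves (\ref{drift}). Taking $\bu$ to be plus or minus the $i$th coordinate vector gives the signs.
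\end{proof}

\subsection{Why the Three Repairs Are Needed}\label{sec-repairs}
This section supports the remarks. The proofs of the theorems and corollaries above do not use it.

\subsubsection{The constants when $M_f<0$}\label{sec-negative}
Take $d=T=N_0=\Delta=1$, $\phi_1=1/2$ and $f_w=-1-\theta w^2/(1+w^2)$ with $\theta>0$. We may take $M_f=-1$, $L_{0f}=\theta$ and $L_{1f}=2\theta$. As $\theta\to0$, expression (\ref{printed}) tends to $e^{-2}-e^{-1}+(2e)^{-1}<0$. For small $\theta$ it therefore cannot bound a sum of squares.

\subsubsection{Dependence on $\Delta$ when $M_f=0$}\label{sec-zero}
Take $d=K=J=1$ and $\x=(k,y)$. Here $y$ is uniform on $[0,2\pi]$, and $k\ge-1$ is an independent integer with probabilities $r_k$ proportional to $(k+2)^{-2}$. Let
\[
f_w(\x)=\begin{cases}
-1-w^2/(1+w^2),&k=-1,\\
-\max\{\sin w,0\}^2,&k=0,\\
-4^{-k}\big(1-\cos(2^kw+y)\big),&k\ge1.
\end{cases}
\]
Assumptions~\ref{as-lip} and \ref{as-smooth} hold with $M_f=0$, $L_{0f}=1$ and $L_{1f}=2$, and $G$ has the unique maximizer $0$. Use the step sizes of Corollary~\ref{cor-rate}, let $T$ be large, and set $\Delta=T^2$. Below, $c$ denotes positive constants independent of $T$ and of $t\in\{1,\dots,T\}$.

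At step $t$, the index $k\ge1$ with $\theta:=4^{-k}N_t\in[1,4)$ is drawn with probability at least $c/\log^2T$. Given this index and the past, the step is $-\alpha_t\sqrt{N_t}\,\psi(y')$, where $y'$ is uniform modulo $2\pi$ and
\[
\psi(y)=\sqrt\theta\,e^{-\theta(1-\cos y)}\sin y.
\]
The function $\psi$ is $10$-Lipschitz and its range contains $[0,e^{-4}]$. So the law of $\psi(y')$ dominates $c$ times Lebesgue measure on that interval. Moreover $\alpha_t\sqrt{N_t}\ge cT^{1/2-\gamma}\to\infty$. Hence the law of $\mu_t$ modulo $2\pi$ dominates $c/\log^2T$ times the uniform law.

The indices $k\ge1$ contribute only constants to $F_t$. Thus $F_t'=r_0P_t'+O(N_te^{-N_t})$ uniformly, where $P_t(\mu):=\E\exp(-N_t\max\{\sin(\mu+\sigma_tz),0\}^2)$ is $2\pi$-periodic. Integration by parts gives
\[
\int_0^{2\pi}P_t'(\mu)\cos\mu\,d\mu=-e^{-\sigma_t^2/2}\int_0^\pi\big(1-e^{-N_t\sin^2w}\big)\sin w\,dw\le-c,
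\]
so $\int_0^{2\pi}(P_t')^2\ge c$. It follows that $\nu_T\ge c/\log^2T$. No bound $\nu_T=O(T^{\gamma-1/2})$ can therefore hold uniformly in $\Delta$.

\subsubsection{Boundedness of the iterates}\label{sec-bounded}
Suppose Assumptions~\ref{as-steps}--\ref{as-gap} hold. Since $\Psi$ is not constant, there is $\w_0$ with $\Pp(\nabla_{\w}f_{\w_0}(\x)\ne\bm0)>0$. Choose a signed coordinate vector $\bu$, a number $c>0$, and a set $X$ of positive probability on which $\bu\cdot\nabla_{\w}f_{\w_0}(\x)\ge c$ and $f_{\w_0}(\x)\ge-1/c$. By Assumptions~\ref{as-lip} and \ref{as-smooth}, there are a ball $V$ around $\w_0$ and $c'>0$ such that $\bu\cdot\nabla_{\w}h_N\ge c'$ on $V\times X$ for all $N\in[N_0,\bar N]$.

For each $T$, there is positive probability that all samples of the first $T$ steps lie in $V$ and $X$. On that event, $\bu\cdot(\bmu_T-\bmu_0)\ge c'\sum_{t\le T}\alpha_t$. The sum diverges, so $\Pp(\sup_t\|\bmu_t\|>M)>0$ for every $M$.

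This probability can still be bounded. In the setting of Corollary~\ref{cor-main}, let $M>\|\w^*\|+\delta$, and let $\tau$ be the first $t\ge1$ with $\|\bmu_t\|>M$. We have $D_{t_0\wedge\tau}\le D_0+A\sum_{t\le t_0}\alpha_t$. For $t>t_0$, inequalities (\ref{drift}) and (\ref{square}) give $\E D_{t\wedge\tau}^2\le\E D_{(t-1)\wedge\tau}^2+A^2\alpha_t^2$. Since $D_\tau\ge M-\|\w^*\|-\delta$ when $\tau<\infty$, Markov's inequality yields
\[
\Pp(\tau<\infty)\le\frac{\big(D_0+A\sum_{t\le t_0}\alpha_t\big)^2+A^2\sum_t\alpha_t^2}{(M-\|\w^*\|-\delta)^2}.
\]
Neither $A$ nor $t_0$ depends on the step sizes. The right side can therefore be made arbitrarily small by choosing $M$ large, then $\Delta$ above the threshold, and then scaling the step sizes down.

\end{document}
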